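# The Number of Rounds in the PAExact Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty's booster for the PAExact model has two nested loops. Each improvement of the hypothesis is followed by a long sequence of rounds that repair the damage it causes. We ask whether any learner can avoid these rounds, and we determine how many are needed.

For a fixed number $r$ of rounds of parallel equivalence queries, learning classes of VC-dimension $V$ to small error $\eta$ takes
$$\Theta\left(V/\eta^{1/k}\right)$$
queries in the worst case, where $k$ is the largest integer with $k(k+1)/2\le r$ and $V\ge 3k+2$. In particular, two rounds are no better than one. The booster, run with inner loops of lengths $1,2,\dots,k$, uses exactly the optimal number of rounds.

For small $V$ we give a new algorithm that uses fewer rounds, and a matching lower bound. Altogether, a learner with $d\ge \mathrm{poly}(V,\log(1/\eta))$ queries needs
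$$\Theta\big(\kappa\cdot\min(\kappa,V)\big)\ \text{ rounds},\qquad \kappa=\left\lceil\frac{\log(1/\eta)}{\log d}\right\rceil .$$

## 1 Introduction

In the PAExact model [B97, BJT02] the learner proposes a hypothesis and receives a random point on which it is wrong. Bshouty and Gavinsky [BG02] proved that every PAC-learnable class can be learned in this model to exponentially small error. Bshouty [B] gave a simpler booster, with deterministic hypotheses, that reaches error $\eta$ with $\tilde O(V\log^3(1/\eta))$ queries.

That booster improves a hypothesis $h$ by training a function on the mistakes of $h$. This function corrects most of the mistakes, but it may be wrong on a much heavier set where $h$ was right. A second function is therefore trained to veto the bad corrections, then a third, and so on. The more accurate $h$ is, the longer this chain must be, and each link waits for the previous one.

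Is this growing delay a property of the booster or of the model? To make the question precise we count *rounds*. In a round the learner submits any number of queries together, so the number of rounds is the number of times it must deploy hypotheses, wait for error reports and retrain.

We show that the delay belongs to the model. For large enough $V$ and $1/\eta$, the optimal number of queries is as follows.

| Rounds | 1–2 | 3–5 | 6–9 | 10–14 | … |
|---|---|---|---|---|---|
| Queries | $\Theta(V/\eta)$ | $\Theta(V/\eta^{1/2})$ | $\Theta(V/\eta^{1/3})$ | $\Theta(V/\eta^{1/4})$ | … |

Thus the $j$th factor of $V/d$ in the error costs exactly $j$ more rounds. The lower bound allows unlimited computation and arbitrary randomized hypotheses. If the learner knows the distribution, each such factor costs only one round, up to logarithmic factors in $d$.

We also show that for a fixed VC-dimension the cost eventually stops growing. A different choice of the vetoes completes every repair in $O(V)$ rounds, however accurate $h$ is, and this is optimal too.

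Section 2 fixes the model. Section 3 states the results and relates them to earlier work. The algorithms are in Section 4, the lower bound is in Section 5, and Section 6 lists some open questions.

## 2 Learning Models and Definitions

Throughout, $C$ is a class of Boolean functions on a domain $X$, which we take to be countable to avoid questions of measurability. The target $f\in C$ and the distribution $D$ on $X$ are hidden from the learner. Logarithms are to base 2.

A *hypothesis* is a function $h:X\to[0,1]$, where $h(x)$ is the probability of predicting 1. It is *deterministic* if it is Boolean. Its error is $\mathrm{err}(h)=\mathbf E_{x\sim D}|h(x)-f(x)|$. For deterministic $h$ and $G\subseteq X$, we write $h\oplus G$ for $h$ with its values flipped on $G$.

**Equivalence query according to $D$** [B97, BG02]. The query $\mathrm{EQ}_D(h)$ returns $(x,f(x))$ with probability $D(x)|h(x)-f(x)|/\mathrm{err}(h)$, using fresh randomness. If $\mathrm{err}(h)=0$ it returns YES. Our algorithms then stop and output $h$, so we ignore this case in their analysis.

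**Rounds.** An *$r$-round algorithm* asks its queries in $r$ batches and then outputs a hypothesis. A batch may contain many different hypotheses. It may depend on the algorithm's coins and on the answers to earlier batches.

**Complexity.** Let $Q(V,r,\eta)$ be the least $d$ with the following property. Every class of VC-dimension at most $V$ has an $r$-round algorithm with at most $d$ queries in total that, for all $f$ and $D$, achieves error at most $\eta$ with probability at least $1/2$. Let $R(V,d,\eta)$ be the least $r\ge1$ with $Q(V,r,\eta)\le d$.

We use three facts about a class of VC-dimension at most $V$.

* **F1** [S72]. It has at most $(m+1)^V$ label patterns on $m$ points.
* **F2** [BEHW89]. Given $O((V\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ random examples, with probability at least $1-\delta$ every consistent function in the class has error at most $\varepsilon$.
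* **F3** [H16]. It has a PAC-learning algorithm with sample size $O((V+\log(1/\delta))/\varepsilon)$.

## 3 Previous and New Results

### 3.1 Queries and Rounds

The oracle $\mathrm{EQ}_D$ was introduced in [B97], a paper that proves lower bounds for parallel exact learning. Bshouty, Jackson and Tamon [BJT02] gave contrasting positive results for parallel PAExact learning.

The closest work is [B]. Its booster calls a PAC learner $O(\log^2(1/\eta)/\log\log(1/\eta))$ times, and the queries for each call fit in one round. Its lower bound of $\Omega(V\log(1/\eta))$ concerns only the number of queries. The later algorithm of Głuch and Urbanke [GU21] takes $O(\log^3(1/\eta))$ rounds. We know of no earlier trade-off between rounds and error for general VC classes in this model.

Exact learning from random counterexamples with proper queries is studied in [AD17, BLMMN26]. The lower bounds for parallel boosting in [KL23, LWY24] count rounds of calls to an adversarial weak learner. Our lower bound involves no weak learner and applies to every algorithm.

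### 3.2 A Fixed Number of Rounds

**Theorem 1.** *Let $k\ge1$, $V\ge3k+2$, $\eta<36^{-k}$ and $k(k+1)/2\le r<(k+1)(k+2)/2$. Then, for absolute constants $c_1,c_2>0$,*
$$\frac{c_1}{k}\cdot\frac{V}{\eta^{1/k}}\ \le\ Q(V,r,\eta)\ \le\ c_2k^3\cdot\frac{V}{\eta^{1/k}} .$$

The upper bound is the booster of [B] with a new schedule. Our main contribution here is the lower bound, which shows that not even one of its rounds can be saved.

### 3.3 The Trade-off for Every VC-dimension

**Theorem 2.** *There is a constant $c$ such that for all $V\ge2$, $\eta\le1/2$ and $d\ge(V\log(1/\eta))^c$,*
$$R(V,d,\eta)=\Theta\big(\kappa\cdot\min(\kappa,V)\big),\qquad\text{where }\kappa=\left\lceil\frac{\log(1/\eta)}{\log d}\right\rceil$$
*and the implied constants are absolute.*

For fixed $V$ and $r$ and growing $d$, the best guaranteed error is therefore $d^{-\Theta(\sqrt r+r/V)}$. For $\eta=2^{-V}$ and a large enough polynomial number of queries, the optimal number of rounds is $\Theta(V^2/\log^2V)$.

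### 3.4 Known Distributions

The repair rounds are needed only because $D$ is unknown.

**Proposition 1.** *A learner that knows $D$ achieves error $\eta$ in $r$ rounds, with probability at least $1/2$, using $O(r(V\log(1/\varepsilon)+\log 2r)/\varepsilon)$ queries, where $\varepsilon=\eta^{1/r}/3$.*

**Proof.** Let $h$ be the current deterministic hypothesis and let $M=\{h\ne f\}$. Spend one round on copies of $\mathrm{EQ}_D(h)$. Among the $g\in C$ consistent with the answers, choose one that minimizes the weight of $G=\{g\neq h\}$ up to a factor $1+\varepsilon$. Since $f$ is consistent, $D(G)\le(1+\varepsilon)D(M)$. By F2, $D(M\setminus G)\le\varepsilon D(M)$ with probability at least $1-1/(2r)$. Then $D(G\setminus M)\le2\varepsilon D(M)$, so $\mathrm{err}(g)\le3\varepsilon\,\mathrm{err}(h)$. Repeat this $r$ times. $\square$

## 4 The Two Algorithms

Both algorithms repeatedly refine a deterministic hypothesis $h$. Let $M=\{h\ne f\}$. Following [B], we build sets $X=G_0\supseteq G_1\supseteq\cdots$ and flip $h$ on the last one. We have
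$$\mathrm{err}(h\oplus G_i)=D(M\setminus G_i)+D(G_i\setminus M).\tag{1}$$
The first term counts the missed corrections, and it should grow slowly. The second counts the false corrections, and it should fall quickly.

### 4.1 Refining With a PAC Learner

Let $\mathcal A$ be a PAC-learning algorithm for $C$ with deterministic hypotheses and sample size $m_{\mathcal A}(\varepsilon,\delta)$. The following is the refinement of [B] without its filtering and its stopping rules.

> **Refine**$(h,j,\varepsilon,\delta)$
>
> Set $G_0=X$ and $m=m_{\mathcal A}(\varepsilon/2,\delta)$. For $i=1,\dots,j$:
>
> 1. In one round, ask each of $\mathrm{EQ}_D(h)$ and $\mathrm{EQ}_D(h\oplus G_{i-1})$ $m$ times.
> 2. Using fair coins, form a sample of size $m$ from the equal mixture of the two answer distributions. Run $\mathcal A$ on it to get $g_i$.
> 3. Set $G_i=G_{i-1}\cap\{g_i\ne h\}$.
>
> Return $h\oplus G_j$.

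**Lemma 1.** *For $\varepsilon\le1/2$, with probability at least $1-j\delta$ the output has error at most $\varepsilon^j+2j\varepsilon\,\mathrm{err}(h)$.*

**Proof.** With the stated probability, every $g_i$ has error at most $\varepsilon$ on each of its two answer distributions. Let $e_i=\mathrm{err}(h\oplus G_i)$.

A point of $M\setminus G_i$ is a mistake of $h$ and of one of $g_1,\dots,g_i$. So $D(M\setminus G_i)\le i\varepsilon\,\mathrm{err}(h)$. A point of $G_i\setminus M$ is a mistake of both $h\oplus G_{i-1}$ and $g_i$. So $D(G_i\setminus M)\le\varepsilon e_{i-1}$.

By (1), $e_i\le\varepsilon e_{i-1}+j\varepsilon\,\mathrm{err}(h)$. The lemma follows since $e_0\le1$. $\square$

### 4.2 Refining in $O(V)$ Rounds

The number of rounds in **Refine** must grow as $h$ improves, because the weight of the false corrections has to fall all the way from 1 to below $\mathrm{err}(h)$. We now measure progress differently. We keep a weighted count of the ways in which $C$ can still label a random sample from $M$, and we flip a point only if being wrong there would sharply reduce this count. By F1, that can happen only $O(V)$ times.

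The idea is related to the use of shattering probabilities in [H12, GHMS23]. The leave-one-out argument is in the style of [HLW94].

Replacing every $g\in C$ by $g\oplus h$ preserves the VC-dimension. We may therefore assume that $h\equiv0$ and that $f$ is the indicator of $M$. Let $P$ be $D$ conditioned on $M$, which is the distribution sampled by $\mathrm{EQ}_D(h)$. For an integer $b\ge20V$ set
$$m=b^6-2,\qquad\theta=b^{-2},\qquad I=5V,\qquad \ell=\left\lceil\frac4{\theta^2}\ln\frac{3I}{\theta\eta\delta}\right\rceil .$$

Let $T\subseteq X$ and let $S$ be a sequence of points. Consider the distinct label vectors on $S$ of the functions in $C$ that vanish on $T$. Give a vector with $z$ zeros the weight $2^{-z}$, and let $Z(T,S)$ be the total weight. If $T\cap M=\emptyset$ and $S$ lies in $M$, then the target contributes the all-ones vector, so by F1
$$1\le Z(T,S)\le(|S|+1)^V.\tag2$$
For such $T$ and $S$ define
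$$\rho_T(x,S)=\frac{Z(T\cup\{x\},S)}{Z(T,S)}\in[0,1],$$
$$\bar\rho_T(x)=\mathop{\mathbf E}_{S\sim P^m}\rho_T(x,S),\qquad\Psi(T)=\mathop{\mathbf E}_{S\sim P^m}\log Z(T,S).$$
By (2), $0\le\Psi(T)\le6V\log b$. Also, $\Psi$ cannot increase when $T$ grows.

> **FastRefine**$(h,b,\eta,\delta)$
>
> In one round, use $\mathrm{EQ}_D(h)$ to draw independent samples $S_{i,l}\sim P^m$ for $1\le i\le I$ and $1\le l\le\ell$. Set $G_0=X$ and $T_1=\emptyset$. For $i=1,\dots,I$:
>
> 1. Set $B_i=\{x:\frac1\ell\sum_l\rho_{T_i}(x,S_{i,l})\le\theta\}$ and $G_i=G_{i-1}\cap B_i$.
> 2. In one round, ask $\mathrm{EQ}_D(h\oplus G_i)$ $\ell$ times.
> 3. Let $T_{i+1}$ be $T_i$ together with the answers that lie in $G_i$.
>
> Return $h\oplus G_I$.

An answer that lies in $G_i$ is a false correction, so every $T_i$ is disjoint from $M$. The analysis rests on two claims about a fixed $T$ disjoint from $M$.

**Claim 4.1.** $\mathbf E_{x\sim P}\,\bar\rho_T(x)\le\theta^2$.

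**Claim 4.2.** *If $x\notin M$ and $\bar\rho_T(x)\le2\theta$, then $\Psi(T\cup\{x\})\le\Psi(T)-\frac32\log b$.*

The first says that the test in step 1 keeps most of $M$. The second says that a false correction uses up potential.

**Proof of Claim 4.1.** Fix $S'=(x_0,\dots,x_m)\in M^{m+1}$, and let $S'_{-i}$ be $S'$ without $x_i$. Let $Z'=Z(T,S')$, and let $Z'_i$ be the part of $Z'$ that comes from vectors with a zero in position $i$. Then $Z(T\cup\{x_i\},S'_{-i})=2Z'_i$.

The extensions to $S'$ of a vector on $S'_{-i}$ have in total at most $3/2$ times its weight. So $Z(T,S'_{-i})\ge\frac23Z'$, and $\rho_T(x_i,S'_{-i})\le3Z'_i/Z'$.

Draw a vector on $S'$ with probability proportional to its weight, and let $z$ be its number of zeros. Then $\mathbf E\,2^z$ is the number of vectors divided by $Z'$. By Jensen's inequality, F1 and (2),
$$\sum_{i=0}^m\frac{Z'_i}{Z'}=\mathbf E\,z\le\log\mathbf E\,2^z\le V\log(m+2)=6V\log b .$$
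Now average over $S'\sim P^{m+1}$. By symmetry and $V\le b/20$,
$$\mathop{\mathbf E}_{x\sim P}\bar\rho_T(x)\le\frac{18V\log b}{b^6-1}\le\frac{0.9\,b^2}{b^6-1}\le b^{-4}.\qquad\square$$

**Proof of Claim 4.2.** By Jensen's inequality and $b\ge4$,
$$\Psi(T\cup\{x\})-\Psi(T)=\mathbf E_S\log\rho_T(x,S)\le\log(2\theta)\le-\tfrac32\log b.\qquad\square$$

**Lemma 2.** *Suppose $\mathrm{err}(h)\le\mu$ and $\mu\ge\eta$. With probability at least $1-\delta$, the output of* **FastRefine** *has error at most $\mu/b$.*

**Proof.** Let $J_i=\{x\in B_i:\bar\rho_{T_i}(x)>2\theta\}$ be the set of misjudged points. The samples $S_{i,1},\dots,S_{i,\ell}$ are independent of $T_i$. For each $i$ consider three events.

(a) $\frac1\ell\sum_l\mathbf E_{x\sim P}\,\rho_{T_i}(x,S_{i,l})\le2\theta^2$. By Claim 4.1 and the Chernoff bound, this fails with probability at most $e^{-\ell\theta^2/3}$.

(b) $D(J_i)\le\theta\eta$. By the Chernoff bound, each fixed $x$ belongs to $J_i$ with probability at most $e^{-\ell\theta/4}$. By Markov's inequality, (b) fails with probability at most $e^{-\ell\theta/4}/(\theta\eta)$.

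(c) If an answer to $\mathrm{EQ}_D(h\oplus G_i)$ has probability at least $1/4$ of lying in $G_i\setminus(M\cup J_i)$, then one of the $\ell$ answers lies there. This fails with probability at most $(3/4)^\ell$.

Each of these bounds is at most $\delta/(3I)$. Assume from now on that all the events hold.

By (a) and Markov's inequality, $P(X\setminus B_i)\le2\theta$. Hence $D(M\setminus G_i)\le2I\theta\mu$ for every $i$.

Suppose that $D(G_I\setminus M)>2I\theta\mu$. The sets are nested, so $y_i=D(G_i\setminus M)>2I\theta\mu$ for every $i$. Then $\mathrm{err}(h\oplus G_i)\le2y_i$ by (1), and $D(J_i)\le y_i/2$ by (b). So by (c), every iteration returns a point $x\in G_i\setminus M$ with $\bar\rho_{T_i}(x)\le2\theta$. Claim 4.2 now gives
$$\Psi(T_{I+1})\le6V\log b-\tfrac32\cdot5V\log b<0,$$
which is impossible. Therefore $D(G_I\setminus M)\le2I\theta\mu$, and the error is at most $4I\theta\mu=20V\mu/b^2\le\mu/b$. $\square$

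### 4.3 The Algorithms and Their Analysis

**Theorem 3.** *For every $k\ge1$, the algorithm $\mathcal A$ yields an algorithm with deterministic hypotheses that achieves error $\eta$ with probability at least $1-\delta$, using $k(k+1)/2$ rounds and*
$$k(k+1)\,m_{\mathcal A}\!\left(\frac{\eta^{1/k}}{6k},\frac{\delta}{k^2}\right)$$
*queries. It calls $\mathcal A$ once per round.*

**Proof.** Let $\varepsilon=\eta^{1/k}/(3k)$ and $h_0\equiv0$. For $j=1,\dots,k$ let $h_j=\mathbf{Refine}(h_{j-1},j,\varepsilon,\delta/k^2)$. By Lemma 1 and induction, with probability at least $1-\delta$ every $j$ satisfies
$$\mathrm{err}(h_j)\le\varepsilon^j+2k\varepsilon(3k\varepsilon)^{j-1}\le(3k\varepsilon)^j.\qquad\square$$

For $k=2$ the output is a majority of three hypotheses, as in Schapire's booster [S90].

**Theorem 4.** *Let $b\ge20V$ be an integer, $\eta\le1/2$ and $\lambda=\lceil\log(1/\eta)/\log b\rceil$. Every class of VC-dimension at most $V$ can be learned to error $\eta$, with probability at least $1/2$, using $6V\lambda$ rounds and $O(b^{12}\log^2(1/\eta))$ queries with deterministic hypotheses.*

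**Proof.** Apply **FastRefine** $\lambda$ times with $\delta=1/(2\lambda)$. For the $j$th call use Lemma 2 with $\mu=b^{1-j}$. Each call takes $5V+1$ rounds and $I\ell(m+1)=O(b^{11}\log(b/\eta))$ queries. $\square$

**Proof of the upper bounds in Theorems 1 and 2.** By Theorem 3 and F3, $k(k+1)/2$ rounds and
$$O\big(k^3(V+\log k)\,\eta^{-1/k}\big)\tag3$$
queries suffice. This gives the upper bound in Theorem 1.

For Theorem 2, first take $k=2\kappa$. Then $\eta^{-1/k}\le\sqrt d$, so (3) is at most $d$ when $c$ is large. Hence $R=O(\kappa^2)$. Next take $b=\lfloor d^{1/13}\rfloor$ in Theorem 4. When $c$ is large, $b\ge20V$ and the number of queries is at most $d$. Hence $R=O(V\kappa)$. $\square$

## 5 Lower Bound

Both lower bounds follow from one theorem.

**Theorem 5.** *Let $k\ge1$, $0\le H\le k$ and $V\ge3H+2$ be integers, and put*
$$s=(k+1)(H+1)-\frac{H(H+1)}2,\qquad n=\left\lfloor\frac V{3H+2}\right\rfloor .$$
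*There is a class $C$ of VC-dimension at most $V$ with the following property. For every algorithm with fewer than $s$ rounds and at most $d$ queries, there are $f\in C$ and $D$ on which, with probability at least $2/3$, its error exceeds*
$$\frac{K^{-k}}{6(k+2)},\qquad\text{where }K=\max(2,\,72d/n).$$

We first explain the idea for $H=k$. The target has levels $j=0,\dots,k$. Level $j$ contains a hidden line of positive points, of weight $K^{-j}$. This line is too light to appear in any answer until all the lower levels have been learned. Finding it then takes one round.

The line contains $j$ hidden *holes* of negative points, of weights $K^{-1},\dots,K^{-j}$. A hypothesis that accepts the line also accepts the holes that have not been found, and the heaviest of these masks the others. So the holes take $j$ more rounds.

The learner might try to look for the heavy holes of all levels in advance. To prevent this we spread negative weight 1 over the plane that contains each line. Until the line is known, accepting its holes means accepting a comparable part of the plane, which masks them.

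Finally, to keep the VC-dimension small, each level encodes the levels below it.

### 5.1 The Class

Let $H_j=\min(j,H)$. A *step* is a pair $(j,i)$ with $0\le j\le k$ and $0\le i\le H_j$. There are $s$ steps, and we order them lexicographically.

Fix a prime $p$ and let $Y=\mathbb F_p^{2H+1}$. A concept is described by a list $a$ of *secrets*, one for each step. Write $a_{<j}$ for the secrets of the levels below $j$, and $A_j$ for the set of possible values of $a_{<j}$. For $j\le0$ the only value is the empty list.

For $j=0,\dots,k$ in turn, fix

* a finite extension field $F_j$ of $\mathbb F_p$ with $|F_j|\ge\max(p|A_j|,|Y|)$,
* an injection $c_j:A_j\times\mathbb F_p\to F_j$,
* an $\mathbb F_p$-linear surjection $\pi_j:F_j\to Y$.

The secret of step $(j,0)$ is a pair $(\sigma_j,\beta_j)\in\mathbb F_p\times F_j$. For $i\ge1$, the secret of step $(j,i)$ is a pair $(u_{j,i},v_{j,i})\in Y^2$.

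The points of level $j$ are the tuples $(j,\tau,x,y)$ with $\tau\in A_{j-H}$ and $x,y\in F_j$. We call $\tau$ the *tag*. The secrets define a plane, a line in it, and a subspace of $Y$ of dimension at most $2H$:
$$\begin{aligned}
\Pi_j&=\{(j,a_{<j-H},x,y):x,y\in F_j\},\\
L_j&=\{(j,a_{<j-H},x,y):y=c_j(a_{<j},\sigma_j)\,x+\beta_j\},\\
U_j&=\mathrm{span}\{u_{j,i},v_{j,i}:1\le i\le H_j\}.
\end{aligned}$$
The concept $f_a$ is 1 at $z=(j,\tau,x,y)$ if and only if $z\in L_j$ and $\pi_j(x)\notin U_j$. Its values on level $j$ depend only on $a_{<j+1}$. Let $C_p$ be the class of all $f_a$.

**Claim 5.1.** *The VC-dimension of $C_p$ is at most $3H+2$.*

**Proof.** Let $S$ be a nonempty shattered set, let $j$ be its lowest level, and let $z\in S$ have level $j$.

Suppose $S$ has a point of level $j'>j+H$. Labeling that point 1 determines $a_{<j'-H}$ through its tag, and hence determines the label of $z$. So there is no such point.

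Suppose $S$ has two points of a level $j'>j$. Labeling both 1 determines $L_{j'}$. Its slope determines $a_{<j'}$, and again the label of $z$. So at most $H$ points of $S$ lie above level $j$.

If $S$ has at least two points of level $j$, label two of them 1. This determines $L_j$. The other points of level $j$ in $S$ lie on this line, because they too can be labeled 1. Their labels are now decided by whether their vectors $\pi_j(x)$ belong to $U_j$. Each of them can be the only one outside $U_j$, so the vectors are linearly independent. They can also all be inside $U_j$, so there are at most $2H$ of them.

In total, $|S|\le H+2+2H$. $\square$

Let $C_*$ be the union of the classes $C_p$ over all primes, on disjoint domains, with every concept extended by 0. A shattered set must admit the all-ones labeling, so it lies in one domain. Hence $C_*$ also has VC-dimension at most $3H+2$.

The class $C$ lives on $n$ disjoint *copies* of the domain of $C_*$, and it consists of all functions whose restriction to each copy is in $C_*$. Its VC-dimension is at most $n(3H+2)\le V$.

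### 5.2 The Distribution

We describe one copy, for fixed $p$ and $a$. The distribution is a mixture of the following *components*, each with a weight and a *nominal label*.

| Component | Distribution | Weight | Nominal label |
|---|---|---|---|
| line $P_j$ | uniform on $L_j$ | $K^{-j}$ | 1 |
| plane $N_{j,0}$ | uniform on $\Pi_j$ | $w_{j,0}$ | 0 |
| hole $N_{j,i}$, $1\le i\le H_j$ | pick $\lambda\in\mathbb F_p$ uniformly, then a uniform point of $L_j$ with $\pi_j(x)=u_{j,i}+\lambda v_{j,i}$ | $w_{j,i}$ | 0 |

Here $w_{j,i}=K^{H_j-j-i}$, so $K^{-j}\le w_{j,i}\le1$. Since $K\ge2$, the total weight $W$ is at most $2(k+2)$.

In every component, the nominal label differs from $f_a$ with probability at most $1/p$. Indeed, $f_a$ vanishes on the holes, $|U_j|\le|Y|/p$ and $|L_j|\le|\Pi_j|/p$.

Write $P_j(h)$ and $N_{j,i}(h)$ for the expectations of a hypothesis $h$ under the components, and let
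$$\mathrm{loss}(h)=\sum_jK^{-j}\big(1-P_j(h)\big)+\sum_{(j,i)}w_{j,i}N_{j,i}(h).$$

At step $t=(j,i)$, the following components are called *early*:

* the lines $P_{j'}$ with $j'>j$,
* the planes $N_{j',0}$ with $j'>j+H$,
* the holes $N_{j',i'}$ with $i'\ge1$ and $(j',i')>t$.

Every other component is determined by the secrets of the steps up to and including $t$. Let $\mathrm{early}_t(h)$ be the contribution of the early components to $\mathrm{loss}(h)$.

Let $\zeta=K^{-k}/(4(k+1))$. We say that $h$ is *typical at $t$* if
$$|N_{j',i'}(h)-P_{j'}(h)|\le\zeta\quad\text{for every step }(j',i')\ge t .$$

The next two statements say that a hypothesis chosen without the remaining secrets is typical, and that its mistakes rarely reveal a later secret.

**Lemma 3.** *Fix $h$ and the secrets of the steps before $t$, and choose the other secrets uniformly and independently. Then $h$ is typical at $t$ with probability at least $1-s/(p\zeta^2)$.*

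**Claim 5.2.** *If $h$ is typical at $t=(j,i)$, then*
$$\mathrm{loss}(h)\ge\tfrac34K^{-j}\qquad\text{and}\qquad\mathrm{early}_t(h)\le\tfrac9K\,\mathrm{loss}(h).$$

We prove Lemma 3 at the end of the section.

**Proof of Claim 5.2.** The components $P_j$ and $N_{j,i}$ alone give
$$\mathrm{loss}(h)\ge K^{-j}\big(1-P_j(h)+N_{j,i}(h)\big)\ge(1-\zeta)K^{-j}\ge\tfrac34K^{-j}.$$

The early lines have total weight at most $2K^{-j-1}$, and so do the early planes.

For the holes, consider a level $j'\ge j$. Put $i_0=i$ if $j'=j$, and $i_0=0$ otherwise. The early holes of this level are the $N_{j',i'}$ with $i'>i_0$. Their total weight is at most $2w_{j',i_0}/K$, and typicality gives $N_{j',i'}(h)\le N_{j',i_0}(h)+2\zeta$ for each of them. Summing over $j'$, the early holes contribute at most
$$\frac2K\big(\mathrm{loss}(h)+2\zeta(k+1)\big)\le\frac2K\,\mathrm{loss}(h)+K^{-j-1}.$$
Therefore $\mathrm{early}_t(h)\le(2\,\mathrm{loss}(h)+5K^{-j})/K\le9\,\mathrm{loss}(h)/K$. $\square$

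### 5.3 Proof of the Lower Bound

**Proof of Theorem 5.** Fix the algorithm. We may assume that it has exactly $s-1$ rounds and respects its budgets on every sequence of answers. Name the rounds by the first $s-1$ steps, and regard the output as an unanswered query in the round of the last step.

Use the same prime $p$ in all $n$ copies, and choose all secrets uniformly and independently. This defines $f$. Define $D$ by choosing a uniform copy, then a component with probability proportional to its weight, then a point from that component. Below, $o(1)$ refers to $p\to\infty$ with $k,H,n,d$ fixed.

We first run the algorithm against an *ideal teacher*, which treats the nominal labels as correct. On query $h$ it draws a copy, a component and a point $z$ as in the definition of $D$. If $\xi$ is the nominal label, it returns $(z,\xi)$ with probability $|h(z)-\xi|$, and otherwise it draws again. This terminates, since $P_0$ and $N_{0,0}$ give opposite labels to the points of $L_0$. The answer comes from each component with probability proportional to that component's contribution to the loss.

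A copy becomes *spoiled* when, in some round $t$, an answer comes from one of its components that is early at $t$.

**Claim 5.3.** *Against the ideal teacher, the following holds with probability $1-o(1)$. For every $t$, every query of round $t$ is typical at $t$ in every copy that was not spoiled before round $t$.*

**Proof of Claim 5.3.** Fix a copy. Consider a *censored teacher*, which acts like the ideal teacher but, in each round $t$, rejects all draws from the components of this copy that are early at $t$. It also terminates, since $P_0$ and $N_{0,0}$ are never early.

For given secrets and a given query, the censored answer is distributed as the ideal answer conditioned on not coming from those components. So the two runs can be coupled to be identical until the copy is spoiled.

In the censored run, the answers before round $t$ are produced without using this copy's secrets from step $t$ onward. Those secrets are therefore uniform and independent, even given the earlier secrets and all queries of round $t$. By Lemma 3, each such query fails to be typical at $t$ in this copy with probability at most $s/(p\zeta^2)$. A union bound over copies, rounds and queries bounds the failure probability by $ns^2(d+1)/(p\zeta^2)=o(1)$. $\square$

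Call an answer in round $t$ a *leak* if it comes from an early component of a copy in which the query is typical at $t$. By Claim 5.2, given the secrets and the past, each answer is a leak with probability at most $9/K$. The expected number of leaks is thus at most $9d/K\le n/8$. By Markov's inequality, there are at most $n/2$ leaks with probability at least $3/4$.

On the event of Claim 5.3, the first answer that spoils a copy is a leak. So with probability at least $3/4-o(1)$, that event holds and at least $n/2$ copies are never spoiled. By Claim 5.2, every query $h$, including the output, then satisfies
$$\frac1{nW}\sum_{\text{copies}}\mathrm{loss}(h)\ \ge\ \frac{3K^{-k}}{16(k+2)}=:\eta_0 .\tag4$$

We now pass to the real teacher. Let $\tilde D$ be the joint distribution of a point and its nominal label, and let $\mu_h(z,\xi)=\tilde D(z,\xi)|h(z)-\xi|$. Define $\nu_h$ in the same way with the true labels. The ideal and real answers to $h$ are distributed as the normalizations of $\mu_h$ and $\nu_h$. The total mass of $\mu_h$ is the left side of (4), and that of $\nu_h$ is $\mathrm{err}(h)$.

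The two labelings differ with probability at most $1/p$, so $\|\mu_h-\nu_h\|_1\le1/p$. Take $p>1/\eta_0$. If $h$ satisfies (4), then $\mathrm{err}(h)\ge\eta_0-1/p>0$, and the two answer distributions are within total variation distance $1/(p\eta_0)$.

Couple the ideal and real runs query by query. The probability that they first differ at a query satisfying (4) is at most $d/(p\eta_0)=o(1)$. Hence, for large $p$, with probability at least $2/3$ the real output has error at least
$$\eta_0-\frac1p>\frac{K^{-k}}{6(k+2)} .$$
By averaging, the same holds for some fixed choice of the secrets. $\square$

**Proof of the lower bounds in Theorems 1 and 2.** Since $6(k+2)\le18^k$, the error in Theorem 5 exceeds $(18K)^{-k}$.

For Theorem 1 take $H=k$, so that $s=(k+1)(k+2)/2>r$. An algorithm that achieves error $\eta$ with probability at least $1/2$ must have $K>\eta^{-1/k}/18>2$. Therefore $d=nK/72$. Since $n\ge V/(10k)$, we get $d=\Omega(V\eta^{-1/k}/k)$.

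In Theorem 2 there is nothing to prove when $\kappa\le3$. Otherwise take $k=\lfloor(\kappa-1)/3\rfloor$ and $H=\min(k,\lfloor(V-2)/3\rfloor)$. We have $K\le72d$, and $d\ge36$ when $c$ is large. So
$$(18K)^k\le d^{3k}\le d^{\kappa-1}<1/\eta .$$
Hence $R(V,d,\eta)\ge s\ge(k+1)(H+1)/2=\Omega(\kappa\min(\kappa,V))$. $\square$

**Proof of Lemma 3.** We show that for every step $(j,i)$ and all fixed values of the earlier secrets,
$$\mathbf E\big(N_{j,i}(h)-P_j(h)\big)^2\le1/p .\tag5$$
The lemma then follows from Markov's inequality and a union bound over the steps.

Let $i=0$. The plane $\Pi_j$ is fixed. Identify it with $F_j^2$ under the uniform measure, and put $\psi=h-N_{j,0}(h)$. Let $\psi_\alpha(z)$ be the average of $\psi$ on the line of slope $\alpha$ through $z$. This is the orthogonal projection of $\psi$ onto the mean-zero functions of $y-\alpha x$. For $\alpha\ne\alpha'$, the variables $y-\alpha x$ and $y-\alpha'x$ are independent, so these spaces are orthogonal. By Bessel's inequality,
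$$\sum_\alpha\|\psi_\alpha\|_2^2\le\|\psi\|_2^2\le1 .$$
The slope of $L_j$ is uniform over $p$ distinct values, and its intercept is uniform and independent of the slope. So the left side of (5) is the average of $\|\psi_\alpha\|_2^2$ over $p$ slopes, which is at most $1/p$.

Let $i\ge1$. Now $L_j$ is fixed. For $\omega\in Y$, let $\phi(\omega)$ be the average of $h$ over the points of $L_j$ with $\pi_j(x)=\omega$. The fibers of $\pi_j$ have equal size, so $P_j(h)$ is the mean of $\phi$. Also,
$$N_{j,i}(h)=\frac1p\sum_{\lambda\in\mathbb F_p}\phi(u_{j,i}+\lambda v_{j,i}).$$
The $p$ arguments of $\phi$ are uniform in $Y$ and pairwise independent, which gives (5). $\square$

## 6 Open Problems

1. For fixed $V$ and $r$, the error exponent is $\Theta(\sqrt r+r/V)$. Theorem 1 gives its exact value $k$ when $V\ge3k+2$. What is its exact value for smaller $V$?
2. **FastRefine** counts label patterns, which may take time exponential in $V$. Can $O(V\kappa)$ rounds be achieved in polynomial time whenever a consistent hypothesis can be found in polynomial time?
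3. The points in Section 5 have descriptions of length exponential in $k$. Does Theorem 5 hold over a domain with descriptions of length $\mathrm{poly}(V,k,\log d)$?
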